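# A Single Combined-Cycle Unit Can Have a Universal Min-Up/-Down Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge-based model of a combined-cycle unit imposes min-up/-down times on each turbine while the unit moves through a state transition graph. For one turbine alone, linearly many inequalities with 0/±1 coefficients describe the convex hull. We ask whether a comparable description exists when a combined-cycle unit is fixed and only the horizon $T$ grows, and we show that it need not. Consider the standard unit with one steam turbine and two combustion turbines that share a min-up time $L$ and a min-down time $\ell$. Suppose either that $L\ge \ell+13$, or that $\min\{L,\ell\}\ge 12$ and the steam turbine's min-up time is at most $L+\min\{L,\ell\}-11$. Then every nonempty rational polytope is a section of the convex hull along sparse 0/±1 directions with disjoint supports, for a horizon polynomial in its encoding length. The same holds for a class of units with three combustion turbines, and for one explicit unit with a single turbine of each kind. For each of these units the hull has $2^{\Theta(T)}$ facets and requires integer coefficients of size $2^{\Theta(T)}$, although it has an extended formulation of size $O(T)$.

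**Key words:** OR in Energy, Combined-Cycle Units, Unit Commitment, Convex Hull, Facets, Universality.

## 1 Introduction

A combined-cycle unit consists of combustion turbines (CTs) and steam turbines (STs), and the set of online turbines is called its configuration. Configuration-based models attach minimum times to configurations [11], whereas the physical restrictions belong to the turbines. The edge-based model of Fan and Guan [5] expresses the turbine restrictions through one binary variable for each transition and period. Related models with turbine-level minimum times appear in [1, 7].

For a single on/off machine, these restrictions are completely understood. Lee, Leung and Margot [9] described the convex hull in the status variables. Rajan and Takriti [14] showed that $O(T)$ inequalities suffice once start-up variables are included. Both descriptions have 0/±1 coefficients. Later work added ramping and start-up limits [2, 12, 15], and [4] gives a recent overview.

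Fan, Pan and Guan [6] brought this approach to the edge-based model. They wrote inequalities of the Rajan–Takriti type for every turbine and derived several families of ramping inequalities. Their work raises the question of how many further families a complete description would need. Complexity theory suggests no obstacle. A real unit has few turbines, and for a fixed unit, linear optimization over its schedules is a shortest path problem of size $O(T)$. One might therefore expect each unit to have a manageable list of facet types, repeated along the horizon.

In this paper, we show that this expectation fails, even without ramping. The reason is that the arc variables record the joint *status* of the turbines but not the joint distribution of their *timers*. In a fractional solution, this hidden distribution can store real numbers, and the arc variables can force linear arithmetic to be performed on them. Our contributions are as follows.

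1. We prove that every nonempty rational polytope is a section, along sparse 0/±1 directions, of the hull of one fixed unit. This holds under explicit conditions on the minimum times (Theorem 1). One example is the unit with two CTs and one ST in which every minimum time is twelve periods.
2. We deduce that, for such a unit and a long enough horizon, any nonzero integer vector can be prescribed, up to scaling, as the values of a facet normal on sparse 0/±1 directions.
3. We show that, for these units, the number of facets and the necessary size of their integer coefficients are both $2^{\Theta(T)}$. No fixed unit can exceed this order of growth.

The closest results we know concern other polyhedra. Itai [8] reduced linear programming to two-commodity flow. De Loera and Onn [3] proved that three-way transportation polytopes are universal, and Průša and Werner [13] did so for local marginal polytopes. We borrow from this literature the construction of large coefficients by repeated doubling. From [3] we also take the idea that the two-way margins of a three-way table can enforce linear equations. In those results, the network or table is built to fit the target polytope. Here the transition graph and the minimum times stay fixed, and only the horizon grows.

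Section 2 defines the polytope. Section 3 proves the universality theorem, and Section 4 derives its consequences for facets. Section 5 concludes.

## 2 The Edge-Based Polytope of a Combined-Cycle Unit

A *unit* is given by a set of turbines, a transition graph on its configurations with a self-loop at every node, and a positive integer min-up time and min-down time for each turbine.

A *schedule* is a walk $k_0,k_1,\dots,k_T$ in this graph. A turbine *starts up* in period $t$ if it is offline in $k_{t-1}$ and online in $k_t$, and *shuts down* in the opposite case. The schedule is *feasible* if:

- each start-up is separated from the turbine's next shut-down by at least its min-up time, and
- each shut-down is separated from its next start-up by at least its min-down time.

The incidence vector $z$ of a schedule has $z^a_t=1$ if $a=(k_{t-1},k_t)$, and $z^a_t=0$ otherwise. The incidence vectors of feasible schedules are the binary solutions of constraints (5)–(8) in [6]. We denote their convex hull by $\mathcal H_T$. Thus $z\in\mathcal H_T$ if and only if $z$ is the mean incidence vector of a random feasible schedule.

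A *2×1 unit* has two CTs and one ST. Its configurations are the seven sets of turbines other than the ST alone, and its graph contains every arc between them that switches one turbine (see, e.g., [1]). A *1×1 unit* has the configurations off, CT and CT+ST, with arcs in both directions between consecutive ones.

We consider four classes of units. In the first three, $\mathrm{CT}_1$ and $\mathrm{CT}_2$ have the same min-up time $L$ and the same min-down time $\ell$, and $\mu=\min\{L,\ell\}$. A third turbine has min-up time $L_3$ and min-down time $\ell_3$, which are arbitrary unless restricted below.

- **(a)** 2×1 units with $L\ge \ell+13$. The third turbine is the ST.
- **(b)** 2×1 units with $\mu\ge12$ and $L_3\le L+\mu-11$. The third turbine is the ST.
- **(c)** Units with a third CT and $\mu\ge 12$, whose graph contains all eight subsets of the three CTs and all arcs between them that switch one turbine.
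- **(d)** The 1×1 unit whose CT has min-up time 25 and min-down time 1, and whose ST has min-up time 1 and min-down time 12.

Additional arcs are allowed throughout, since our constructions give them the value zero.

**Remark 1.** Fix a physical 2×1 unit with identical CTs and shorten the time step. Condition (a) eventually holds if the CTs' min-up time exceeds their min-down time. Otherwise, (b) eventually holds provided that the ST's min-up time is less than twice that of the CTs.

## 3 Universality

**Theorem 1.** *For every unit in classes (a)–(d), there is an integer $\Lambda$ with the following property. Let $Y=\{y\in\mathbb R^d: Ay\le b\}$ be a nonempty polytope, where $A$ and $b$ have integer entries of absolute value less than $2^K$. Suppose that $A$ has $m$ rows and $N$ nonzero entries, of which $m_j$ lie in column $j$. Then for every*

$$T\ge\Lambda\big(4m+(5K+1)N\big)$$

*there are a rational vector $z^*$, a rational $\delta>0$, and vectors $e_1,\dots,e_d$ such that*

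$$Y=\Big\{y\in\mathbb R^d:\ z^*+\delta\sum_{j=1}^d y_je_j\in\mathcal H_T\Big\}. \tag{1}$$

*The vectors $e_j$ have entries in $\{0,\pm1\}$ and pairwise disjoint supports, and $e_j$ has at most $4\Lambda m_j$ nonzero entries. They depend only on the unit, $T$, $K$ and the sign pattern of $A$.*

Every polytope is an affine section of a simplex, so the restrictions on the directions are essential. They imply that the magnitudes of the entries of $A$ must come from the facets of $\mathcal H_T$.

In Subsection 3.1, we describe a small register machine and show that simulating it suffices. Subsections 3.2 and 3.3 give the simulations and thereby complete the proof.

### 3.1 Register Programs

A *state* is a vector $x=(x_0,\dots,x_4)\in[0,1]^5$ with $\sum_i x_i=5/2$. Its *registers* are

$$F_r(x)=\sum_{i<r}\big(x_i-\tfrac12\big),\qquad r=1,\dots,4,$$

and we put $F_0=F_5=0$. Four numbers $F_1,\dots,F_4$ come from a state exactly when

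$$|F_{r+1}-F_r|\le\tfrac12,\qquad r=0,\dots,4. \tag{2}$$

A *program* is a list of instructions $(\rho_h,S_h)$, $h=1,\dots,M$, with $\rho_h\in\{1,\dots,4\}$ and $S_h\subseteq\{0,\dots,4\}$. A *run* for $\beta\in\mathbb R^M$ is a sequence of states $x^1,\dots,x^M$ such that

$$F_r(x^h)=F_r(x^{h-1})\quad(h\ge2,\ r\ne\rho_h),\qquad\quad \sum_{i\in S_h}x^h_i=\beta_h\quad(h\ge1).$$

In other words, instruction $h$ frees one register and then imposes one equation. Runs have the following probabilistic description.

**Proposition 1.** *A run for $\beta$ exists if and only if there are random variables $I_1,\dots,I_M,J$ such that*

1. *each $I_h$ is uniform on $\{0,\dots,4\}$, and $J$ is uniform on $\{0,1\}$;*
2. *for $h\geq 2$, almost surely either $I_h\ge I_{h-1}$ or $(I_{h-1},I_h)=(\rho_h,\rho_h-1)$;*
3. *$\Pr(I_h\in S_h,\ J=0)=\beta_h/5$ for all $h$.*

*Proof.* Given such variables, let $x^h_i=5\Pr(I_h=i,\ J=0)$. This is a state, and it satisfies the required equation by condition 3. For $r\ne\rho_h$, condition 2 gives $\{I_h<r\}\subseteq\{I_{h-1}<r\}$. Both events have probability $r/5$, so they coincide almost surely. Hence $F_r$ is unchanged.

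Conversely, take a run and draw $J$ uniformly. We want $I_h$ to have conditional law $2x^h_i/5$ when $J=0$, and $2(1-x^h_i)/5$ when $J=1$. For either value of $J$, the laws for $h-1$ and $h$ agree outside the pair $\{\rho_h-1,\rho_h\}$. We therefore draw $I_1$ from its law, keep $I_h=I_{h-1}$ when $I_{h-1}$ lies outside the pair, and otherwise redraw within the pair in the proportions required for $h$. Conditions 1–3 follow. □

We say that a unit *simulates programs with block length $\Lambda$* if there is a vector $g$, indexed by the arcs and by $\Lambda$ periods, with two properties.

- Its entries lie in $\{0,\pm1\}$, and at most four are nonzero in each period.
- For every program and every $T\ge M\Lambda$, there is a rational $z^0$ such that, for all $\beta\in\mathbb R^M$,

$$z(\beta):=z^0+\tfrac15\sum_{h=1}^M\beta_hg_h\in\mathcal H_T\iff\text{there is a run for }\beta. \tag{3}$$

Here $g_h$ is the copy of $g$ placed in *block $h$*, which consists of periods $(h-1)\Lambda+1,\dots,h\Lambda$.

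**Proposition 2.** *If a unit simulates programs with block length $\Lambda$, then it has the property stated in Theorem 1.*

The program evaluates each inequality of $Y$ by binary multiplication and then checks the sign of its slack.

*Proof.* For $0\le p<q\le4$, we have $\sum_{i=p}^{q-1}x_i=F_q-F_p+(q-p)/2$. Hence each assignment $F_r\leftarrow c$, and each assignment $F_r\leftarrow F_q+c$ with $q\ne r$, is a single instruction. The constant $c$ enters only through $\beta_h$. For $q\in\{3,4\}$, the set $S=\{0\}\cup\{2,\dots,q-1\}$ satisfies

$$\sum_{i\in S}x_i=F_1-F_2+F_q+(q-1)/2.$$

So $F_2\leftarrow F_1+F_q$ is also a single instruction.

Choose an integer $R\ge1$ with $Y\subseteq[-R,R]^d$, and let $\varepsilon=2^{-K-2}/(1+dR)$. For each inequality $a\cdot y\le b_0$ of the system in turn, perform the following steps.

1. Set $F_4\leftarrow\varepsilon b_0$.
2. For each $j$ with $a_j\ne0$, set $F_1\leftarrow-\operatorname{sgn}(a_j)\,\varepsilon y_j$. We call this instruction a *reading* of $y_j$. Then, for $s=0,\dots,K-1$:
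   - if the digit of $2^s$ in $|a_j|$ is one, set $F_2\leftarrow F_1+F_4$ and then $F_4\leftarrow F_2$; otherwise, perform $F_3\leftarrow F_1$ twice;
   - double $F_1$ by the sequence $F_3\leftarrow F_1$, $\ F_2\leftarrow F_1+F_3$, $\ F_1\leftarrow F_2$.
3. Set $F_2\leftarrow0$, then $F_1\leftarrow F_4-\frac12$, then $F_1\leftarrow0$.

The program has $M=4m+(5K+1)N$ instructions, and it assigns every register before using it.

In any run, $F_4=\varepsilon(b_0-a\cdot y)$ after Step 2. After the second instruction of Step 3, this number equals $x_0$ and is therefore nonnegative. Thus the existence of a run implies $y\in Y$.

Conversely, let $y\in Y$ and execute the assignments starting from zero registers. Every assigned value has absolute value at most $\varepsilon2^K(1+dR)=1/4$, except for the value $F_1=F_4-\frac12$ in Step 3. At that moment $F_2=0$ and $0\le F_4\le 1/4$. Hence (2) holds throughout, and we obtain a run.

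Finally, $\beta_h$ is independent of $y$ except at a reading, where $\beta_h=\frac12-\operatorname{sgn}(a_j)\varepsilon y_j$. Substituting in (3) gives (1) with $\delta=\varepsilon/5$. The vector $e_j$ is the sum of the terms $-\operatorname{sgn}(a_j)g_h$ over the $m_j$ readings of $y_j$. Different readings occupy different blocks, and their positions depend only on $K$ and on which entries of $A$ are nonzero. □

In both simulations below, the arc values specify the same single configuration at the end of every block. It therefore suffices to treat $T=M\Lambda$. For larger $T$ we append the self-loop at that configuration, since neither truncating a schedule nor extending it by self-loops affects feasibility.

### 3.2 Units with Two Identical Combustion Turbines

**Proposition 3.** *Every unit in classes (a)–(c) simulates programs.*

We let both CTs cycle almost as fast as their minimum times permit. The timing of $\mathrm{CT}_1$ then stores $I_h$, and the timing of $\mathrm{CT}_2$ stores $J$. Their switches are kept apart, so the arc variables never reveal the joint law of $I_h$ and $J$. The third turbine is a probe: its status is first tied to $I_h$ and then compared with $J$.

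*Proof.* **The timetable.** A *cycle* has $P=L+\ell+2$ periods, numbered $0,\dots,P-1$. A block consists of $\lceil L_3/P\rceil+\lceil\ell_3/P\rceil+1$ cycles, and this defines $\Lambda$. In every cycle, each CT switches on one of the *tracks* in Table 1.

Table 1: Switching Periods within a Cycle

| Turbine and track | Shut-down | Start-up |
|---|---|---|
| $\mathrm{CT}_1$, track $i\in\{0,\dots,4\}$ | $L-8+2i$ | $L+\ell-7+2i$ |
| $\mathrm{CT}_2$, track $j\in\{0,1\}$, class (a) | $1+2j$ | $\ell+2+2j$ |
| $\mathrm{CT}_2$, track $j\in\{0,1\}$, classes (b), (c) | $L+\mu-10+2j$ | $\mu-11+2j$ |

There is one exception: in the first cycle of block $h$, the shut-down of $\mathrm{CT}_1$ on track $\rho_h-1$ is *delayed* by one period. A *window* is the interval spanned by one entry of the table in one cycle, as the track varies.

In each block, the third turbine has a mode $\sigma\in\{0,1\}$. In mode 0 it stays offline. In mode 1 it starts up in period 0 of the first cycle. It then shuts down $L+\mu-11$ periods later in class (b), and $\lceil L_3/P\rceil P$ periods later in classes (a) and (c). Its minimum times are respected by every sequence of modes.

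The events of a cycle are ordered as follows.

*Case 1: class (a).* The windows of $\mathrm{CT}_2$ lie in $[1,\ell+4]$, and those of $\mathrm{CT}_1$ lie in $[L-8,P-1]$. These intervals are disjoint because $L\ge\ell+13$. Each CT is online and does not switch outside its own interval.

*Case 2: classes (b) and (c).* Since $\mu\ge12$, the following are disjoint and occur in this order:

1. period 0;
2. the start-up window of $\mathrm{CT}_2$;
3. the shut-down window of $\mathrm{CT}_1$;
4. period $L+\mu-11$;
5. the shut-down window of $\mathrm{CT}_2$;
6. the start-up window of $\mathrm{CT}_1$.

In both cases, for fixed $(i,j,\sigma)$, at most one turbine switches in any period. In classes (a) and (b), the ST is never online without a CT. Hence $(i,j,\sigma)$ defines a walk through block $h$, and all these walks begin and end in the same configuration.

Moreover, the arc used in each period depends either only on $(i,\sigma)$ or only on $(j,\sigma)$. The incidence vector of the walk can therefore be written as

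$$\chi'_h(i,\sigma)+\chi''(j,\sigma).$$

The first term covers the periods $[L-8,P-1]$ of each cycle in Case 1, and the windows of $\mathrm{CT}_1$ in Case 2. The second term covers all other periods and does not depend on the program.

Next, suppose that a CT switches on track $i$, and that its following switch occurs in its next window on track $i'$. The time between them is $L+1+2(i'-i)$ for an online spell and $\ell+1+2(i'-i)$ for an offline spell. A delay adds one period to the preceding online spell and removes one from the following offline spell. This gives the following rule.

> (∗) The minimum time is respected if and only if $i'\ge i$, or the later switch is the first shut-down of $\mathrm{CT}_1$ in some block $h$ and $(i,i')=(\rho_h,\rho_h-1)$.

**The vector $z(\beta)$.** In block $h$, let

$$z(\beta)=\frac15\sum_{i=0}^4\chi'_h\big(i,\mathbf 1[i\in S_h]\big)+\sum_{j,\sigma}p_{j\sigma}\,\chi''(j,\sigma), \tag{4}$$

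where

$$p_{01}=\frac{\beta_h}5,\qquad p_{11}=\frac{|S_h|-\beta_h}5,\qquad p_{j0}=\frac12-p_{j1}.$$

This has the form required in (3), with

$$g=\chi''(0,1)-\chi''(1,1)-\chi''(0,0)+\chi''(1,0).$$

In a period where the mode does not affect the arc, the four terms cancel. In any other period, the two modes use different arcs. So $g$ has entries in $\{0,\pm1\}$, with at most four nonzero entries per period.

**A run gives a point of $\mathcal H_T$.** Take the random variables of Proposition 1. In block $h$, use tracks $I_h$ and $J$ and mode $\mathbf 1[I_h\in S_h]$. This schedule is feasible by (∗) and condition 2. By conditions 1 and 3, $I_h$ is uniform, and the pair consisting of $J$ and the mode has law $(p_{j\sigma})$. Hence the mean incidence vector is (4).

**A point of $\mathcal H_T$ gives a run.** Let $z(\beta)$ be the mean of a random feasible schedule. By (4), its initial configuration is fixed and its turbines switch only in the listed periods. Each listed switch has probability $1/5$ for $\mathrm{CT}_1$ and $1/2$ for $\mathrm{CT}_2$.

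A window has at most nine periods, and $L+\ell>8$. So a CT cannot make two switches of the same kind in one window. The expected number of such switches is one, and hence there is almost surely exactly one. Its track is uniformly distributed. Since start-ups and shut-downs alternate, consecutive switches of a CT belong to its consecutive windows, and (∗) applies.

Two random variables that are almost surely ordered and have the same law are almost surely equal. It follows that $\mathrm{CT}_2$ keeps one track $J$ over the whole horizon, and that $\mathrm{CT}_1$ keeps one track $I_h$ within block $h$. These variables satisfy conditions 1 and 2 of Proposition 1.

Let $\sigma_h$ be the status of the third turbine after period 0 of the first cycle of block $h$. This turbine cannot switch again until the first shut-down window of $\mathrm{CT}_1$ and the first start-up window of $\mathrm{CT}_2$ have both passed. The values of (4) in these two windows give

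$$\Pr(I_h=i,\ \sigma_h=1)=\tfrac15\mathbf 1[i\in S_h],\qquad \Pr(J=0,\ \sigma_h=1)=\beta_h/5.$$

The first identity forces $\sigma_h=\mathbf 1[I_h\in S_h]$ almost surely. The second is then condition 3, so Proposition 1 provides a run. □

### 3.3 A Unit with One Combustion Turbine and One Steam Turbine

**Proposition 4.** *The unit in class (d) simulates programs with block length 180.*

With only two turbines, the ST has to serve as both memory and probe. The test now uses the fact that the ST cannot run without the CT.

*Proof.* Consider schedules that remain in configuration CT except for one-period visits to off, called *dips*, and one-period visits to CT+ST, called *spikes*. Such a schedule is feasible exactly when:

- any two dips are at least 26 periods apart;
- any two spikes are at least 13 periods apart;
- every dip is at least 2 periods from every spike.

Its incidence vector is an affine function of its dip and spike indicators.

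Divide each block into slots $0,\dots,29$, each with six periods numbered $1,\dots,6$. Slot $s$ has *row* $s\bmod5$ and *column* $s\bmod3$. Each slot offers one dip in period 3 and one spike in period 5, with three exceptions in block $h$.

- In slot 0, the spike is *delayed* to period 6.
- If $h<M$, the dip in slot $25+\rho_{h+1}$ is *advanced* to period 1.
- Slots $5,\dots,19$ contain each pair $(i,c)$ of a row and a column exactly once. In such a slot, the dip is *late*, in period 4, if either $c=0$ and $i\notin S_h$, or $c=1$ and $i\in S_h$.

Give every dip the value $1/5$. Give the spikes in columns 0, 1 and 2 the values $\beta_h/5$, $1/2-\beta_h/5$ and $1/2$, respectively. The affine function above turns these values into a vector $z(\beta)$.

Each spike affects two arcs in each of two consecutive periods, and different spikes affect different periods. The spike positions do not depend on the program. Hence $z(\beta)$ has the form required in (3).

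The three distance conditions now read as follows.

- Dips five or more slots apart are compatible. Dips four slots apart are compatible exactly when the earlier one is advanced. Closer dips conflict.
- Spikes three or more slots apart are compatible. Spikes two slots apart are compatible exactly when the later one is delayed. Closer spikes conflict.
- A dip conflicts with a spike exactly when the dip is late and both belong to the same slot.

Suppose first that a run exists, and take $I_h$ and $J$ from Proposition 1. In block $h$, use all dips in row $I_h$ and all spikes in column $C_h$, where

$$C_h=\begin{cases}0&\text{if }J=0,\ I_h\in S_h,\\ 1&\text{if }J=0,\ I_h\notin S_h,\\ 2&\text{if }J=1.\end{cases}$$

Between blocks, the row can decrease only from $\rho_h$ to $\rho_h-1$, which the advanced dip permits. The column can decrease only from 1 to 0, which the delayed spike permits. No late dip meets a spike. The schedule is therefore feasible, and its mean is $z(\beta)$.

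Conversely, let $z(\beta)$ be the mean of a random feasible schedule. The initial configuration is CT, and the self-loops at off and CT+ST have value zero. So the schedule consists of dips and spikes at the listed positions.

In each group of slots $5r,\dots,5r+4$, the dips conflict pairwise and have total probability one. Exactly one is therefore used, and its row is uniform. From one group to the next, the row cannot decrease, except from $\rho_h$ to $\rho_h-1$ on entering block $h$. As in Proposition 3, the row is a constant $I_h$ within block $h$, and condition 2 of Proposition 1 holds.

Similarly, exactly one spike is used in each group of slots $3r,3r+1,3r+2$. Its column cannot decrease, except from 1 to 0 between blocks. Hence it is a constant $C_h$ within block $h$. The events $\{C_h=2\}$ increase with $h$ and all have probability $1/2$, so they coincide almost surely. Let $J$ be their common indicator.

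When $J=0$, the late dips force $C_h=0$ if $I_h\in S_h$, and $C_h=1$ otherwise. Thus

$$\Pr(I_h\in S_h,\ J=0)=\Pr(C_h=0)=\beta_h/5,$$

and Proposition 1 provides a run. □

Propositions 2–4 prove Theorem 1.

## 4 Consequences for Facets

In this section, we translate Theorem 1 into statements about linear descriptions of $\mathcal H_T$. Because $\mathcal H_T$ is not full-dimensional, a facet has many normals. However, if $e$ is parallel to the affine hull of $\mathcal H_T$, then $\alpha\cdot e$ is the same for all normals $\alpha$ of a given facet, up to their common positive scaling.

**Proposition 5.** *Fix a unit in classes (a)–(d). Let $a\in\mathbb Z^d$ be nonzero with $\|a\|_\infty<2^K$, and let $T\ge\Lambda(15dK+11d+4)$. Then there are 0/±1 vectors $e_1,\dots,e_d$, parallel to the affine hull of $\mathcal H_T$, with disjoint supports of size at most $12\Lambda$, and a facet $\alpha\cdot z\le\alpha_0$ of $\mathcal H_T$ such that*

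$$(\alpha\cdot e_1,\dots,\alpha\cdot e_d)=\lambda a\quad\text{for some }\lambda>0.$$

*For fixed $K$ and $T$, the vectors $e_j$ depend on $a$ only through its sign pattern.*

*Proof.* Apply Theorem 1 to $Y=\{y\in[-1,1]^d:\ a\cdot y\le0\}$, for which $m=2d+1$ and $m_j\le3$. Since $Y$ is full-dimensional, the affine map in (1) sends all of $\mathbb R^d$ into the affine hull of $\mathcal H_T$. Substituting this map into the facet inequalities of $\mathcal H_T$ therefore gives a linear description of $Y$. The inequality $a\cdot y\le0$ defines a facet of $Y$, so a positive multiple of it occurs in that description. □

Let $\Gamma(T)$ be the least integer such that every facet of $\mathcal H_T$ has an integer normal with entries of absolute value at most $\Gamma(T)$.

**Proposition 6.** *For every fixed unit, $\mathcal H_T$ has an extended formulation of size $O(T)$, it has at most $2^{O(T)}$ facets, and $\Gamma(T)\le2^{O(T)}$. For every fixed unit in classes (a)–(d), the number of facets and $\Gamma(T)$ are both $2^{\Theta(T)}$.*

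The extended formulation is the standard one obtained from dynamic programming [10].

*Proof.* We begin with the upper bounds. Build an acyclic network whose nodes record a period, a configuration, and the time that remains before each turbine may switch. Add a source and a sink. The network has $O(T)$ nodes and arcs, and its source–sink paths correspond to feasible schedules. So $\mathcal H_T$ is a linear image of its unit flow polytope.

By longest path duality, $\alpha\cdot z\le\alpha_0$ is valid for $\mathcal H_T$ exactly when there are node potentials $\pi$ such that:

- $\pi_v-\pi_u\ge\alpha^a_t$ for each network arc $(u,v)$ representing transition $a$ in period $t$;
- $\pi_v-\pi_u\ge0$ for each arc leaving the source or entering the sink;
- $\pi_{\rm sink}-\pi_{\rm source}\le\alpha_0$.

These conditions define a cone in $(\alpha,\alpha_0,\pi)$ with $O(T)$ variables and constraints. Each constraint has at most three nonzero coefficients, all equal to $\pm1$. Intersect the cone with each orthant and take the extreme rays. This yields $2^{O(T)}$ generators. By Cramer's rule and Hadamard's inequality, they can be chosen integral with entries bounded by $2^{O(T)}$.

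A facet inequality is a nonnegative combination of the valid inequalities given by these generators. All inequalities used in the combination are tight on the facet, and at least one is not tight on all of $\mathcal H_T$. That inequality defines the facet. Both upper bounds follow.

For the lower bounds, let $T$ be large and put $K=\lfloor(T/\Lambda-26)/30\rfloor$. Apply Proposition 5 to $a=(1,k)$ for $k=1,\dots,2^K-1$. The directions $e_1,e_2$ are the same for all $k$, and the resulting facet satisfies

$$\alpha\cdot e_2=k\,(\alpha\cdot e_1),\qquad \alpha\cdot e_1>0.$$

Different values of $k$ thus give different facets. If $\alpha$ is integral, then $\alpha\cdot e_1\ge1$, and so $12\Lambda\|\alpha\|_\infty\ge k$. Hence $\mathcal H_T$ has at least $2^K-1$ facets, and $\Gamma(T)\ge(2^K-1)/(12\Lambda)$. □

**Remark 2.** Adding generation and ramping does not remove the difficulty, provided that the unit can always move between minimum outputs. In the notation of [6], suppose that

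$$-\mathrm{RD}^{a}\le\underline P_{k'}-\underline P_k\le\mathrm{RU}^{a}\quad\text{for every arc }a=(k,k').$$

Let $q^k_t\ge0$ denote the output of configuration $k$ above its minimum, with $q^k_t=0$ when $k$ is not in use. Every feasible schedule can then be operated with $q=0$. In the variables $(z,q)$, the convex hull of constraints (5)–(12) of [6] therefore has $\mathcal H_T\times\{0\}$ as a face. Theorem 1, Proposition 5 and the lower bounds of Proposition 6 hold for this larger hull, with the same proofs and with the directions padded by zeros.

## 5 Conclusions

We showed that turbine-level minimum times alone can make the edge-based polytope of a fixed unit universal, for the units in classes (a)–(d). For these units, no collection of inequalities with bounded integer coefficients can complete the strengthened formulation of [6] on all horizons. A small additional state space, on the other hand, gives an exact formulation of size linear in $T$. This favors extended formulations, or cuts separated from them, when the exact hull is needed.

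Our constructions use long horizons, and they do not show that large coefficients occur in day-ahead instances. They also do not cover all 2×1 units. The remaining cases include units with short CT minimum times, units whose CTs have different minimum times, and units with $L\le\ell$ and $L_3\ge2L$. Determining exactly which units have bounded facet coefficients remains open.
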